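\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{\mathsf T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\bW}{\mathbf W}

\title{\textbf{Near-Coincident Events, Latent Signals, and Causal Identification\\ in Multivariate Hawkes Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent common signals confound the excitation measured by a Hawkes model. We show that one discontinuity in one kernel removes this confounding at every lag. Suppose that each event of one stream shifts the intensity of another by a fixed amount at a fixed lag. Event pairs just beyond that lag, minus event pairs just short of it, then reproduce the law of the system after an event has been inserted from outside. The result allows nonlinear dynamics, unobserved streams, and signals that react to the events. It requires neither stationarity nor mixing. For Hawkes processes with general stationary Cox immigration, in any dimension, it yields global nonparametric identification of all kernels downstream of the discontinuity from moments of order at most five. The ordinary jump of a cross-kernel at lag zero suffices under a rank condition, which holds whenever self-excitation dominates at that lag. Explicit estimators converge at rate $T^{-s/(2s+1)}$ when the baseline has mean modulus of continuity of order $s\le1$, hence at rate $T^{-1/3}$ under Markov switching, and they have feasible standard errors. We prove that this exponent is optimal.
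\end{abstract}

\section{Introduction}
What would a system of event streams do if one more event were inserted into it? A fitted Hawkes kernel is commonly read as the answer. The events used in the fit, however, were not inserted. They tend to occur when an unobserved signal is high, and the same signal drives what follows. \citet{JL} show that two streams responding to one signal with different delays can have exactly the mean and spectrum of a mutually exciting process. Their remedy, integrated third-order cumulants, identifies the branching matrix locally and generically for two or three streams and one exogenous factor. In their experiments it is too poorly conditioned to serve as an estimator.

We show that the record already contains events that behave like inserted ones. Suppose that the intensity of stream $i$ steps up by $a$ at lag $\tau$ after each event of stream $j$. Type-$i$ events just before and just after that lag are exposed to the same signal. Those just after include an additional population, arriving at rate $a$ whatever the signal is doing. No individual event can be assigned to this population, but subtracting the two groups isolates everything that follows its members, including effects much slower than the signal.

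Our starting point is a formula in \citet[Proposition~3]{JL}. At lag zero, the distortion of the projected kernel, scaled by the mean rates, is a symmetric matrix. A common signal can make one stream appear to lead, but it cannot prefer one ordering of two simultaneous events.

\subsection{Related literature}
Second-order equivalence of self-exciting and doubly stochastic processes goes back to \citet{H71}. \citet{Pet} proves that the univariate exponential Hawkes process is a Cox process in law, that no other nonzero continuous kernel has this property, and that the Cox hypothesis can be tested consistently. Those results concern the presence of excitation, and not its size in the presence of a signal. Without latent inputs, kernels are recovered from second moments by \citet{BM} and their integrals from cumulants by \citet{Ach}. \citet{WS} and \citet{JH} treat hidden nodes under structural restrictions on the confounding.

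The closest work is \citet{MS}. For Hawkes processes with smoothly varying baselines, they compare the two orderings of nearly simultaneous events and, with the help of triples, recover the undirected interaction graph. Their pair calculation is the case of Theorem~\ref{thm:main} with lag zero and constant outcome. Our addition is to attach the surrounding trajectory to each pair and to recognize the resulting signed measure as an interventional law. Timescale separation is also used by \citet{Chen} and \citet{Sac}, where the effect being estimated is itself fast relative to the background. Here only the onset of one kernel needs to be fast.

The comparison is a point-process form of the fuzzy regression discontinuity design \citep{HTV}, and the subtraction parallels the recovery of complier distributions by \citet{IR}. Instrumental-variable methods for point processes \citep{Mog,JCD} use a stream that is unconfounded and acts on the outcome only through the treatment. Our stream $j$ may load on the signal and may excite the outcome directly.

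The probabilistic tools are standard: Poisson embedding \citep{BrM}, the cluster representation \citep{HO}, and the Mecke formula \citep{LP}. Hawkes processes with forced events are used by \citet{HRR} for a different purpose.

\subsection{Contributions and identification strategy}
First, Theorem~\ref{thm:main} shows that an observable contrast between event pairs approximates an average of counterfactual outcomes, with a finite-sample error bound. Only the discontinuity has to be additive. The signal need not be exogenous, and the rest of the system need not be a Hawkes process.

Second, in the linear model the contrast reveals the cluster of an inserted event, which is unconfounded. Its first two moments determine every kernel that it can reach. One discontinuity in a strongly connected network therefore identifies the whole kernel matrix, with no restriction on the number of factors (Theorem~\ref{thm:id}).

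Third, we obtain rates and standard errors for the resulting estimators, and a lower bound with the same exponent (Theorems~\ref{thm:rate} and~\ref{thm:lower}).

Section~\ref{sec:model} gives the model, Section~\ref{sec:ties} the main theorem, Section~\ref{sec:id} identification, and Section~\ref{sec:est} estimation. The normal limit and the lower bound are proved in Appendices~\ref{app:clt} and~\ref{app:lower}.

\section{Model}\label{sec:model}
An event $z=(k,t)$ has a type $k\in\{1,\dots,d\}$ and a time $t\in\R$. Some types may be unobserved. A configuration $\eta$ is a locally finite counting measure of events, and $\eta(\mathrm dr)$ without a superscript counts all types. We write $\int\dd z=\sum_k\int\dd t$.

Let $\xi$ be an exogenous random element, such as the path of a signal. Let $\pi^1,\dots,\pi^d$ be unit-rate Poisson measures on $\R\times\R_+$, independent of one another and of $\xi$. The field $\cF_t$ is generated by $\xi$ and the atoms up to time $t$. The event process $N$ is an adapted solution of
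\begin{equation}\label{eq:model}
N^k(\mathrm dt)=\pi^k\bigl(\mathrm dt\times[0,\lambda^k_t(N)]\bigr).
\end{equation}
Here $\lambda_z(\eta)=\lambda^k_t(\eta)\ge0$ is measurable, may depend on $\xi$, and depends on $\eta$ only through its events strictly before $t$. A signal that reacts to events is part of this functional.

A \emph{kernel} is an integrable, left-continuous function of bounded variation that vanishes on $(-\infty,0]$. The \emph{linear model} is
\begin{equation}\label{eq:linear}
\lambda^k_t(\eta)=\nu^k_t+\sum_l\int\varphi_{kl}(t-r)\,\eta^l(\mathrm dr),
\qquad \Phi=\int\varphi,\qquad\rho(\Phi)<1,
\end{equation}
with nonnegative kernels and a nonnegative measurable baseline $\nu$ determined by $\xi$. In this case $N$ is the minimal solution, that is, the cluster process. We put $R=\sum_{n\ge1}\varphi^{*n}$. \citet{JL} take every $\nu^k$ to be a constant plus a filtered version of one factor.

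\begin{assumption}[Growth]\label{ass:growth}
There are $B<\infty$ and nonnegative kernels $\bar\varphi_{kl}$ with $\rho(\int\bar\varphi)<1$ such that
\[
\lambda^k_t(\eta)\le B+\sum_l\int\bar\varphi_{kl}(t-r)\,\eta^l(\mathrm dr).
\]
Moreover $N\le\bar N$, where $\bar N$ is the linear process with baseline $B$ and kernels $\bar\varphi$ built from the same Poisson measures.
\end{assumption}
The last requirement is automatic for a system started empty at a finite time, and for the linear model with $\nu\le B$ and $\bar\varphi=\varphi$.

\begin{definition}[Inserted events]
For a finite set $A$ of events, let $\delta_A=\sum_{z\in A}\delta_z$. The process $N^A$ coincides with $N$ up to and including the first time in $A$. Afterwards it solves \eqref{eq:model} with intensity $\lambda^k_t(N^A+\delta_A)$. The inserted events are not counted in $N^A$.
\end{definition}
Linear models have the \emph{branching property}. Given $\cF_r$, with $r$ not later than $z$, the process $N^{A\cup\{z\}}$ has the law of $N^A$ plus an independent family of descendants of $z$. In particular $\bar N^A$ is locally finite, and $N^A$ is constructed by accepting or rejecting its atoms in time order. The same induction gives $N^A\le\bar N^{A'}$ whenever $A\subset A'$.

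Fix a lag $\tau\ge0$ and an integer $L\ge\tau+2$. We measure local activity by
\[
Z_t(\eta)=1+\int\psi(t-r)\,\eta(\mathrm dr),\qquad
\psi(r)=\1\{|r|\le L\}+\max_{k,l}\sup_{|v|\le L}\bar\varphi_{kl}(r+v).
\]
Thus $\lambda^k_v(\eta)\le CZ_t(\eta)$ for $|v-t|\le L$.

\begin{lemma}[Sampling formula and moments]\label{lem:mecke}
Let Assumption~\ref{ass:growth} hold.
\begin{enumerate}[label=(\roman*)]
\item Write $A=\{z_1,\dots,z_n\}$, and let $G\ge0$ vanish unless all $z_l$ are later than $r$. Then, summing over distinct events,
\[
\E\Bigl[\sum_{z_1,\dots,z_n\in N}G(z,N-\delta_A)\Bigm|\cF_r\Bigr]
=\int\E\Bigl[G(z,N^A)\prod_l\lambda_{z_l}(N^A+\delta_A)\Bigm|\cF_r\Bigr]\dd z_1\cdots\mathrm dz_n.
\]
The second arguments of $G$ may be replaced by $N^{A'}-\delta_A$ and $N^{A\cup A'}$, if $A'=A'(z)$ contains no event earlier than an event of $A$.
\item For $q\ge0$ and $\chi\ge0$, uniformly in $t$ and in sets $A$ of bounded size,
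\[
\E Z_t(\bar N^A)^q\le C,\qquad
\E\Bigl[Z_t(\bar N^A)^q\int\chi(t-r)\,\bar N^A(\mathrm dr)\Bigr]\le C\int\chi.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the multivariate Mecke formula \citep[Theorem~4.4]{LP} to $\pi$. Atoms added at $z_1,\dots,z_n$ are all accepted exactly when their heights lie below $\lambda_{z_l}(N^A+\delta_A)$, and the solution is then $N^A+\delta_A$. Insertions that are not earlier do not affect these acceptances. This proves (i).

Cluster sizes have all moments, so the counts of $\bar N^A$ in unit intervals have bounded moments of every order. Also $\sum_n\sup_{[n,n+1]}\psi<\infty$, because $\bar\varphi$ is integrable and of bounded variation. Minkowski's inequality gives the first bound in (ii). The second follows by applying (i) to $\bar N^A$ with $n=1$, and then the first bound.
\end{proof}

\section{Near-coincident events as interventions}\label{sec:ties}
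\subsection{The discontinuity design}
Fix observed types $i$ and $j$, with $i\ne j$ if $\tau=0$. For a given time $t$ write
\[
x=(j,t),\qquad y_u=(i,t+\tau+u).
\]
Throughout, $|u|\le h\le1$, and $h<\tau$ when $\tau>0$.

\begin{assumption}[Additive discontinuity]\label{ass:design}
There are constants $a$ and $b$, with $b=0$ if $\tau>0$, such that each quantity below is at most
\[
e_u(t,\eta)=Z_t(\eta)\Bigl\{\kappa_u(t)+\int\chi_u(t-r)\,\eta(\mathrm dr)\Bigr\}.
\]
Here $\kappa_u\ge0$ may depend on $\xi$, and $\chi_u\ge0$ is deterministic.
\begin{enumerate}[label=(\roman*)]
\item $\bigl|\lambda^i_{t+\tau+u}(\eta+\delta_x)-\lambda^i_{t+\tau}(\eta+\delta_x)-a\1\{u>0\}\bigr|$;
\item $\bigl|\lambda^j_t(\eta+\delta_{y_u})-\lambda^j_t(\eta)-b\bigr|$, required only for $\tau=0$ and $u<0$;
\item $\sum_k\int_{-\infty}^{t+L}\bigl|\lambda^k_v(\eta+\delta_x+\delta_{y_u})-\lambda^k_v(\eta+\delta_x+\delta_{y_0})\bigr|\dd v$.
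\end{enumerate}
The size of these errors is measured by
\[
\omega_T(h)=\sup_{0<|u|\le h}\Bigl\{\frac1T\int_0^T\E\kappa_u(t)\dd t+\int\chi_u\Bigr\}.
\]
\end{assumption}
Condition (i) describes the discontinuity. Condition (ii) allows a discontinuity in the reverse direction, which matters only at lag zero. Condition (iii) is the exclusion restriction: moving one event slightly changes later intensities only slightly. All three hold in a broad class with nonlinear feedback into the baseline.

\begin{proposition}[Reactive baselines]\label{prop:example}
In \eqref{eq:linear}, replace $\nu^k_t$ by $\nu^k_t(X^k_t)$, where
\[
X^k_t=\sum_l\int g_{kl}(t-r)\,\eta^l(\mathrm dr),
\]
the $g_{kl}$ are signed vector-valued kernels, and $X\mapsto\nu^k_t(X)\in[0,B]$ is Lipschitz uniformly in $(t,\xi)$. Suppose that $g_{ij}$ is continuous at $\tau$, and that $g_{ji}$ is too if $\tau=0$. Then Assumption~\ref{ass:design} holds with
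\begin{equation}\label{eq:ab}
a=\varphi_{ij}(\tau+)-\varphi_{ij}(\tau),\qquad b=\varphi_{ji}(0+)\1\{\tau=0\},
\end{equation}
and $\omega_T(h)$ is at most
\begin{equation}\label{eq:modulus}
\sup_{|u|\le h}\frac1T\int_0^T\E\sup_X|\nu^i_{t+\tau+u}(X)-\nu^i_{t+\tau}(X)|\dd t
\end{equation}
plus a term that is free of $T$ and tends to zero with $h$. That term is $O(h)$ if $\varphi_{ij},\varphi_{ji},g_{ij},g_{ji}$ are Lipschitz near $\tau$ on either side.
\end{proposition}
\begin{proof}
Every kernel $f$ satisfies $\int|f(r+u)-f(r)|\dd r\le C|u|$. This bounds (iii) by $C|u|$. In (i), the events of $\eta$ contribute at most $\int\chi_u(t-r)\eta(\mathrm dr)$, where $\chi_u(r)=C\sum_f|f(r+\tau+u)-f(r+\tau)|$ and the sum is over all kernels of the model. Hence $\int\chi_u\le C|u|$. The time dependence of $\nu^i$ contributes \eqref{eq:modulus}. What remains in (i) and (ii) is bounded by the deviations of the four named kernels from their one-sided limits at $\tau$.
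\end{proof}
Only the baseline of stream $i$ needs any regularity in time. For a finite-state Markov factor with arbitrary response measures, \eqref{eq:modulus} is $O(h)$.

\subsection{The intervention formula}
An \emph{outcome} is a measurable function $F$ of the observed events in $[-L,L]$, with $|F(\eta)|\le C(1+\eta([-L,L]))^p$ for some $p$. We write $F_t$ for $F$ evaluated with $t$ as the time origin. Outcomes include counts, indicators, and price changes built from streams of upward and downward ticks.

Let $T$ be an integer, and observe $[-L,T+L]$. In the following sums $t$ ranges over $(0,T]$. Define the observable averages
\begin{align*}
\widehat P_k(F)&=\frac1T\sum_{z=(k,t)\in N}F_t(N-\delta_z),\\
\widehat J(F)&=\frac1{Th}\sum_{x=(j,t)\in N}\ \sum_{y_u\in N,\ 0<|u|\le h}\operatorname{sgn}(u)\,F_t(N-\delta_x-\delta_{y_u}),
\end{align*}
and the counterfactual average
\[
Q_j(F)=\frac1T\sum_{x=(j,t)\in N}F_t\bigl(N^{\{y_0\}}-\delta_x\bigr).
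\]
Each term of $Q_j$ is the outcome that would have been seen around an actual type-$j$ event, had a type-$i$ event been inserted $\tau$ later. For $\tau=0$, define $Q_i$ by exchanging $i$ and $j$. Put
\[
\cE(F)=\widehat J(F)-aQ_j(F)+bQ_i(F),
\]
omitting the last term when $\tau>0$.

\begin{theorem}[Near-coincident events reproduce an intervention]\label{thm:main}
Under Assumptions~\ref{ass:growth} and~\ref{ass:design}, every outcome satisfies
\[
|\E\,\cE(F)|\le C\omega_T(h),\qquad
\E|\cE(F)|\le C\bigl\{\omega_T(h)+(Th)^{-1/2}\bigr\}.
\]
The constant depends only on $d,B,\bar\varphi,L,a,b$ and the growth bound for $F$.
\end{theorem}

\begin{proof}
\emph{Step 1: the weight of a pair.} Fix $t$ and put $N_u=N^{\{x,y_u\}}$. By Lemma~\ref{lem:mecke}(i), the pair $(x,y_u)$ contributes the density $w_u(N_u)F_t(N_u)$ to conditional expectations, where
\[
w_u(\eta)=\lambda^j_t(\eta+\delta_{y_u})\,\lambda^i_{t+\tau+u}(\eta+\delta_x).
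\]
The first factor equals $\lambda^j_t(\eta)$ unless $\tau=0$ and $u<0$. Both factors are at most $CZ_t(\eta)$. Conditions (i) and (ii) therefore give
\begin{equation}\label{eq:weight}
\bigl|w_u(\eta)-w_0(\eta)-a\lambda^j_t(\eta)\1\{u>0\}-b\lambda^i_t(\eta)\1\{u<0\}\bigr|\le CZ_t(\eta)\,e_u(t,\eta).
\end{equation}
The term $w_0$ carries the confounding. It is the same on both sides of $u=0$.

\emph{Step 2: coupling the trajectories.} Let $A=\{x,y_0,y_u\}$ and $\bar Z=Z_t(\bar N^A)$. Both $N_0$ and $N_u$ are contained in $\bar N^A$. Since $e_u(t,\cdot)$ is increasing and $\bar N^A$ is independent of $\xi$, Lemma~\ref{lem:mecke}(ii) gives
\begin{equation}\label{eq:small}
\E[\bar Z^q e_u(t,N_0)]\le C\varepsilon_u(t),\qquad \varepsilon_u(t)=\E\kappa_u(t)+\int\chi_u.
\end{equation}
Suppose that $N_u$ and $N_0$ differ by time $t+L$. At their first disagreement $z$, an atom of $\pi$ lies between
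\[
\lambda_z(N_0+\delta_x+\delta_{y_u})\quad\text{and}\quad\lambda_z(N_0+\delta_x+\delta_{y_0}).
\]
Let $\Delta_z$ be the distance between these two predictable levels, and let $\Gamma$ count all atoms between them up to time $t+L$. Every such atom is accepted by $\bar N^A$. The Mecke formula, followed by the branching property at the time of $z$, gives
\[
\E[\Gamma\bar Z^q]=\int\E\bigl[\Delta_z\,Z_t(\bar N^{A\cup\{z\}}+\delta_z)^q\bigr]\dd z
\le C\,\E\Bigl[\bar Z^q\int\Delta_z\dd z\Bigr]\le C\varepsilon_u(t),
\]
where the integrals extend to time $t+L$ and the last step uses (iii) and \eqref{eq:small}. Thus replacing $N_u$ by $N_0$ in $w_u(N_u)F_t(N_u)$ costs at most $C\varepsilon_u(t)$ in mean absolute value. Combining this with \eqref{eq:weight} and \eqref{eq:small}, we obtain for $u>0$
\begin{multline}\label{eq:local}
\E\bigl|w_u(N_u)F_t(N_u)-w_{-u}(N_{-u})F_t(N_{-u})\\
-\{a\lambda^j_t(N)-b\lambda^i_t(N)\}F_t(N_0)\bigr|\le C\{\varepsilon_u(t)+\varepsilon_{-u}(t)\}.
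\end{multline}

\emph{Step 3: conditional means.} Let $U_n$ and $S_n$ be the contributions of $t\in(n-1,n]$ to $Th\widehat J(F)$ and to $T\{aQ_j(F)-bQ_i(F)\}$. By Lemma~\ref{lem:mecke}(i),
\begin{align*}
\E[U_n\mid\cF_{n-2}]&=\int_{n-1}^n\int_{-h}^h\operatorname{sgn}(u)\,\E[w_u(N_u)F_t(N_u)\mid\cF_{n-2}]\dd u\dd t,\\
\E[S_n\mid\cF_{n-2}]&=\int_{n-1}^n\E\bigl[\{a\lambda^j_t(N)-b\lambda^i_t(N)\}F_t(N_0)\mid\cF_{n-2}\bigr]\dd t.
\end{align*}
Hence \eqref{eq:local} implies
\begin{equation}\label{eq:bias}
\frac1T\sum_{n=1}^T\E\bigl|\E[U_n/h-S_n\mid\cF_{n-2}]\bigr|\le C\omega_T(h),
\end{equation}
which proves the first assertion.

\emph{Step 4: fluctuations.} For $q\ge1$, $|U_n|^q$ is at most the number of pairs in block $n$ times a polynomial in $N([n-1-L,n+L])$. These pairs range over a set of measure $2h$, so Lemma~\ref{lem:mecke} gives
\begin{equation}\label{eq:Umoments}
\E|U_n|^q\le Ch.
\end{equation}
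The variable $D_n=U_n-\E[U_n\mid\cF_{n-2}]$ is $\cF_{n+L}$-measurable. Therefore $D_n$ and $D_{n'}$ are orthogonal when $|n-n'|\ge L+2$, and $\E(\sum_nD_n)^2\le CTh$. Likewise $\E S_n^2\le C$, and the sum of the $S_n-\E[S_n\mid\cF_{n-2}]$ has second moment at most $CT$. Together with \eqref{eq:bias}, this proves the second assertion.
\end{proof}

When $b=0$, which is automatic at a positive lag, no model for the rest of the system is needed. Define the average effect of an insertion and its estimator by
\[
\theta_T=\frac1{N^j((0,T])}\sum_{x=(j,t)\in N}\bigl\{F_t(N^{\{y_0\}}-\delta_x)-F_t(N-\delta_x)\bigr\},
\qquad
\widehat\theta=\frac{\widehat J(F)}{\widehat J(1)}-\frac{\widehat P_j(F)}{\widehat P_j(1)}.
\]

\begin{corollary}[Causal effects without exogeneity]\label{cor:effect}
In Theorem~\ref{thm:main}, suppose that $b=0$, $a\ne0$, $1/\widehat P_j(1)=O_p(1)$, $\omega_T(h)\to0$ and $Th\to\infty$. Then
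\[
\widehat\theta-\theta_T=O_p\bigl(\omega_T(h)+(Th)^{-1/2}\bigr).
\]
If $\omega_T(h)\le Ch^s$, the choice $h=T^{-1/(2s+1)}$ gives the rate $T^{-s/(2s+1)}$.
\end{corollary}
\begin{proof}
We have $Q_j(1)=\widehat P_j(1)$ and $q_T=Q_j(F)/Q_j(1)=O_p(1)$. Moreover
\begin{equation}\label{eq:wald}
\widehat J(1)(\widehat\theta-\theta_T)=\cE(F)-q_T\cE(1),\qquad\widehat J(1)=a\widehat P_j(1)+\cE(1).
\end{equation}
Apply Theorem~\ref{thm:main}.
\end{proof}
Because $F$ may be any indicator, the corollary covers the whole distribution of the observed trajectory after an insertion. The effect is a total effect: it includes paths through unobserved streams and through the signal. In a nonlinear system it is averaged over the states in which type-$j$ events occur.

\section{Identification}\label{sec:id}
We now specialize to the linear model, with $a,b$ given by \eqref{eq:ab}. Linearity allows us to separate the two directions when $b\ne0$, and to pass from total effects to individual kernels.

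\subsection{Moments of an inserted cluster}
Let $\cC_k$ be the descendants of a type-$k$ event at time $\tau$, excluding that event. Let $W$ count the events of one stream in an interval contained in $[-L,0)$, and put $\bW=(1,W)^\T$. For an outcome $G$ define a $2\times2$ matrix and a vector by
\[
\widehat M(G)=\bigl(\widehat P_j(\bW G),\,-\widehat P_i(\bW G)\bigr),\qquad
m(G)=\bigl(a\,\E G(\cC_i),\ b\,\E G(\cC_j)\bigr)^\T.
\]
A \emph{linear outcome} has the form $Y(\eta)=\int f\dd\eta$ with $f$ bounded. By a \emph{stationary model} we mean \eqref{eq:linear} with a stationary, possibly unbounded baseline, $\E|\nu_0|^5<\infty$, and positive mean intensities $\Lambda_k$. In such a model put $P_k=\E\widehat P_k$, $M=\E\widehat M$ and $J=\lim_{h\downarrow0}\E\widehat J$.

\begin{proposition}[Cluster equations]\label{prop:cluster}
In a stationary model, for linear outcomes $Y$ and $Y'$,
\begin{equation}\label{eq:system}
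\begin{aligned}
J(\bW)&=M(1)m(1),\\
J(\bW Y)&=M(1)m(Y)+M(Y)m(1),\\
J(\bW YY')&=M(1)m(YY')+M(Y)m(Y')+M(Y')m(Y)+M(YY')m(1).
\end{aligned}
\end{equation}
For any bounded baseline, stationary or not, the same equations hold for $\widehat J$ and $\widehat M$ up to errors $\cE(F)+O_p(T^{-1/2})$, where $F$ is the outcome on the left.
\end{proposition}
\begin{proof}
First let $\nu$ be bounded, and put $\mathcal K_kF(\eta)=\E F(\eta+\cC_k)$. By Lemma~\ref{lem:mecke}(i) and the branching property, the $n$th blocks of $Q_j(F)$ and $\widehat P_j(\mathcal K_iF)$ have the same mean given $\cF_{n-2}$. As in Step~4, the difference of these two averages has mean zero and is $O_p(T^{-1/2})$. The same applies to $Q_i$, so
\[
\widehat J(F)=a\widehat P_j(\mathcal K_iF)-b\widehat P_i(\mathcal K_jF)+\cE(F)+O_p(T^{-1/2}).
\]
The clusters do not change $W$, and $Y(\eta+\cC_k)=Y(\eta)+Y(\cC_k)$. Expanding gives the sample equations. A bounded measurable stationary process is continuous in mean, so in a stationary model $\omega_T(h)\to0$ by Proposition~\ref{prop:example}. Taking expectations gives \eqref{eq:system}.

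For unbounded $\nu$, apply this to $\nu\wedge n$. Each entry of $\E\widehat J$ and $\E\widehat M$ integrates factorial moment densities of order at most five against measures whose total variation is bounded in $h$. It therefore suffices that these densities converge uniformly as $n\to\infty$. Given $\nu$, such a density is a sum over the partitions of its arguments into clusters. Each block contributes a factor $\int\nu\dd\mu$, where the deterministic measure $\mu$ describes the position of the immigrant. The masses of these measures are bounded, as Lemma~\ref{lem:mecke} shows for $\nu\equiv1$. H\"older's inequality and stationarity bound the truncation error by $C\|\nu_0-\nu_0\wedge n\|_{L^5}$.
\end{proof}

\subsection{Global identification from one discontinuity}
Call $(i,j,\tau)$ \emph{admissible} if $\tau>0$, or if $\tau=0$, $i\ne j$ and
\begin{equation}\label{eq:rank}
P_i(W)/\Lambda_i\ne P_j(W)/\Lambda_j\quad\text{for some past count }W.
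\end{equation}
Condition \eqref{eq:rank} says that $M(1)$ is invertible. It involves only second-order moments of the data: the best affine predictors of $\lambda^i/\Lambda_i$ and $\lambda^j/\Lambda_j$ from past counts must differ. Define the streams \emph{downstream} of $i$ by
\[
\mathcal D=\{i\}\cup\{l:\textstyle\int R_{li}>0\}.
\]

\begin{theorem}[Identification of downstream kernels]\label{thm:id}
Consider two stationary models $(\varphi,\nu)$ and $(\varphi',\nu')$. Suppose that in the first, $(i,j,\tau)$ is admissible and $\varphi_{ij}$ jumps at $\tau$.
\begin{enumerate}[label=(\roman*)]
\item If their moment measures agree through order three, then $(a,b)=(a',b')$.
\item If they agree through order four, then $R_{ki}=R'_{ki}$ almost everywhere for every $k$.
\item If they agree through order five, then $\varphi_{kl}=\varphi'_{kl}$ for every $k$ and every $l\in\mathcal D$.
\end{enumerate}
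Each order may be lowered by one if $\tau>0$. In particular, if $\Phi$ is irreducible, five moments determine the whole kernel matrix.
\end{theorem}
\begin{proof}
For $\tau=0$, the system \eqref{eq:system} is block triangular with invertible diagonal $M(1)$. Its three lines involve moments of order at most three, four and five. For $\tau>0$ we have $b=b'=0$, and the first rows alone form a triangular system with diagonal $\Lambda_j$ and one order less. In either case the two models have the same $m(1)$, then the same $m(Y)$, then the same $m(YY')$. This proves (i). Since $a\ne0$, $L$ is arbitrary, and $\cC_i$ has mean density $R_{\cdot i}(\cdot-\tau)$, it also proves (ii).

For (iii), let $\cC$ be the cluster of a type-$i$ event at time zero, now including that event. Its first two moment measures are the same in both models. For a row vector $f$ of bounded functions write $(f*\cC)(r)=\sum_l\int_{[0,r)}f_l(r-v)\,\cC^l(\mathrm dv)$. The intensity of $\cC^k$ on $(0,\infty)$ is $\varphi_{k\cdot}*\cC$. Therefore
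\begin{equation}\label{eq:normal}
\E\Bigl[H\Bigl\{\cC^k(I)-\int_I(\varphi_{k\cdot}*\cC)(r)\dd r\Bigr\}\Bigr]=0
\end{equation}
whenever $I\subset(0,\infty)$ is a dyadic interval and $H$ is either $1$ or the count of one type in a dyadic interval to the left of $I$. These equations involve only the first two moments of $\cC$, so $\varphi'_{k\cdot}$ satisfies them too.

Put $f=\varphi_{k\cdot}-\varphi'_{k\cdot}$. For almost every $r$, the variable $(f*\cC)(r)$ is orthogonal to the constants and to all dyadic counts before $r$. It also belongs to their closed linear span, because the descendants have bounded first and second factorial moment densities. Hence it vanishes.

Let $\mathcal M$ be the compensated counting process of the descendants, and put $\tilde f=f+f*R$. Solving the renewal equation for $\cC$ gives
\[
(f*\cC)(r)=\tilde f_i(r)+\sum_l\int_{(0,r)}\tilde f_l(r-v)\dd\mathcal M^l_v.
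\]
The coordinates of $\mathcal M$ are orthogonal martingales, so
\[
0=\E(f*\cC)(r)^2=\tilde f_i(r)^2+\sum_l\int_0^r\tilde f_l(r-v)^2R_{li}(v)\dd v.
\]
Integrating in $r$ shows that $\tilde f_l=0$ almost everywhere for $l\in\mathcal D$. Finally $f_l=\tilde f_l-\sum_n\tilde f_n*\varphi_{nl}$, and $\varphi_{nl}=0$ when $l\in\mathcal D$ and $n\notin\mathcal D$. Thus $f_l=0$ for $l\in\mathcal D$.
\end{proof}

The conclusion is global and includes the kernel shapes. The competing model is not assumed to have a discontinuity, and neither baseline has a factor structure. For a given $k$, part (ii) uses only streams $i,j,k$ and the stream counted by $W$. Part (iii) requires the downstream streams to be observed.

\subsection{The rank condition at lag zero}
Condition \eqref{eq:rank} cannot be dropped. Assign independent random labels to the events of a univariate exponential Hawkes process. The result has $a,b>0$, yet it is a Cox process by \citet[Theorem~1.1]{Pet}. The following criterion excludes such cases for every signal at once. Put $\alpha_{kl}=\varphi_{kl}(0+)$; a similar dominance condition appears in \citet{MS}.

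\begin{proposition}[Dominant self-excitation]\label{prop:rank}
In a stationary model, \eqref{eq:rank} holds if $\alpha_{ii}>\alpha_{ij}$ and $\alpha_{jj}>\alpha_{ji}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:mecke}(i), the branching property and monotone convergence, the pair density at $(l,-u),(k,0)$ is $\E[\lambda^l_{-u}\lambda^k_0]+\Lambda_lR_{kl}(u)$. As $u\downarrow0$ it tends to $\E[\lambda^l_0\lambda^k_0]+\Lambda_l\alpha_{kl}$. Put $v=e_i/\Lambda_i-e_j/\Lambda_j$. If \eqref{eq:rank} fails, then $\sum_kv_k(\E[\lambda^l_0\lambda^k_0]+\Lambda_l\alpha_{kl})=0$ for every $l$. Multiplying by $v_l$ and summing gives
\[
0=\E(v^\T\lambda_0)^2+\frac{\alpha_{ii}-\alpha_{ij}}{\Lambda_i}+\frac{\alpha_{jj}-\alpha_{ji}}{\Lambda_j}>0,
\]
a contradiction.
\end{proof}
The true-imitation and interior designs of \citet{JL} satisfy this condition. So does the delayed Hawkes counterpart in their Corollary~3, for every positive delay and signal strength. By Theorem~\ref{thm:id}(i), third-order moments separate that counterpart from every stationary model with $\varphi=0$, with no symmetry assumption on the factor. With three or more streams, third-order moments typically determine the entire kernel.

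\begin{corollary}[Third-order identification]
Let $d\ge3$ and $\alpha_{kk}>\alpha_{kl}>0$ for all $k\ne l$. If $\alpha_{12}\alpha_{23}\alpha_{31}\ne\alpha_{21}\alpha_{32}\alpha_{13}$, then moment measures through order three determine $\varphi$ among all stationary models.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:rank} and Theorem~\ref{thm:id}(i), they determine all off-diagonal $\alpha_{kl}$. The first row of the second line of \eqref{eq:system} has order three. It therefore determines $R(\cdot)c_{ij}$, where $c_{ij}=\alpha_{ij}\Lambda_je_i-\alpha_{ji}\Lambda_ie_j$. In the first three coordinates, the determinant of $c_{12},c_{23},c_{31}$ is $\Lambda_1\Lambda_2\Lambda_3(\alpha_{12}\alpha_{23}\alpha_{31}-\alpha_{21}\alpha_{32}\alpha_{13})\ne0$. Together with $c_{k1}$, $k>3$, these vectors span $\R^d$. Hence $R$ is determined, and with it $\varphi$.
\end{proof}

\section{Estimation and inference}\label{sec:est}
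\subsection{Responses and kernel coefficients}
Solve \eqref{eq:system} with $\widehat J$ and $\widehat M$ in place of $J$ and $M$, and estimate $\E G(\cC_i)$ by $\widehat m_1(G)/\widehat m_1(1)$. If $b=0$ is known, retain only the first row and column throughout.

To estimate kernels, suppose that $\mathcal D$ is known and observed, and that the $\varphi_{kl}$ with $l\in\mathcal D$ lie in a known finite-dimensional linear space, such as the span of an exponential basis. The proof of Theorem~\ref{thm:id} shows that the linear equations \eqref{eq:normal} have a unique solution in this space. Finitely many of them therefore have full rank, so every sufficiently fine dyadic grid on a sufficiently long window suffices. Fix such a grid, substitute the estimated cluster moments, and solve by least squares.

\begin{theorem}[Rate of convergence]\label{thm:rate}
In the linear model, suppose that $\nu\le B$, $a\ne0$, $\omega_T(h)\le Ch^s$ for some $0<s\le1$, and $\widehat M(1)^{-1}=O_p(1)$. Take $h=T^{-1/(2s+1)}$. Then the estimators of $a$, $b$, $\E Y(\cC_i)$ and $\E[Y(\cC_i)Y'(\cC_i)]$ have error $O_p(T^{-s/(2s+1)})$. Under the finite-dimensional specification, so do the estimators of the kernel coefficients and of $\Phi_{kl}$, $l\in\mathcal D$.
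\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:cluster}, the true values satisfy the sample system up to $O_p(T^{-s/(2s+1)})$. Its coefficients and the inverse of its diagonal block are $O_p(1)$. Solving line by line and dividing by $\widehat a$ proves the first claim. The coefficients in \eqref{eq:normal} are linear combinations of these cluster moments, and the least-squares solution is a smooth function of its coefficients near a consistent system of full rank.
\end{proof}
The first claim covers the cumulative responses $\int_0^vR_{ki}$ without any parametric form. The baseline may be deterministic or have arbitrarily long memory.

\subsection{Feasible standard errors}
Let $\widehat V(F)$ be $\widehat J(F^2)$ with $\operatorname{sgn}(u)$ replaced by one. Close pairs are rare, so their mutual dependence is negligible and no long-run covariance estimator is needed.

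\begin{proposition}[Normal limit]\label{prop:clt}
Under Assumptions~\ref{ass:growth} and~\ref{ass:design}, let $h\to0$, $Th\to\infty$ and $\sqrt{Th}\,\omega_T(h)\to0$. If $\widehat V(F)$ converges in probability to a constant $V>0$, then
\[
\sqrt{Th}\,\cE(F)\Rightarrow N(0,V).
\]
In a linear model whose baseline is bounded, stationary and ergodic under the unit shift, $\widehat V(F)$, $\widehat P_k(F)$ and $Q_j(F)$ converge in probability to constants for every outcome.
\end{proposition}
In Corollary~\ref{cor:effect}, suppose also that $q_T$ converges to a constant $q$ and that the proposition applies to $F-q$. Then \eqref{eq:wald} shows that, with $\widehat q=\widehat J(F)/\widehat J(1)$,
\[
\widehat\theta\ \pm\ z_{1-\alpha/2}\,\frac{\widehat V(F-\widehat q)^{1/2}}{\sqrt{Th}\,|\widehat J(1)|}
\]
covers $\theta_T$ with probability tending to $1-\alpha$.

Similarly, let $\widehat v^\T$ be the first row of $\widehat M(1)^{-1}$ in the ergodic linear model under \eqref{eq:rank}. Then $\widehat a-a=\widehat v^\T\cE(\bW)+O_p(T^{-1/2})$. Provided the limiting variance is positive, $\widehat a$ has standard error $\{\widehat V(\widehat v^\T\bW)/(Th)\}^{1/2}$. This remains valid at $a=0$. For exponential kernels it gives a test of $\Phi_{ij}=0$ that needs no model for the signal.

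\subsection{Optimality of the exponent}
Consider the chain $1\to2\to3$ with
\[
\varphi_{21}=\1_{(0,1]},\qquad\varphi_{32}=\vartheta g,\qquad 0\le\vartheta\le1,
\]
where $g$ is a known smooth probability density with compact support in $(0,1)$. All other kernels vanish, so $\vartheta=\Phi_{32}$ is the only unknown kernel parameter. Let $\mathcal N_s(T)$ be the set of deterministic baselines with values in $[0,B]^3$ such that
\[
\frac1T\int_0^T\nu^1_t\dd t\ge\frac1B,\qquad
\frac1T\int_0^T|\nu_{t+u}-\nu_t|\dd t\le B|u|^s\quad(|u|\le1),
\]
where $B$ is a sufficiently large constant. Take $(i,j,\tau)=(2,1,0)$ and let $Y$ count type-3 events in $(0,1]$. Then $b=0$ and $\E Y(\cC_2)=\vartheta$. The constants in Theorem~\ref{thm:rate} are uniform over this class, so $\vartheta$ is uniformly estimable at rate $T^{-s/(2s+1)}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<s\le1$. For every $\gamma>s/(2s+1)$,
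\[
\liminf_{T\to\infty}\ \inf_{\widehat\vartheta}\ \sup_{\vartheta\in[0,1],\ \nu\in\mathcal N_s(T)}
\mathbb P\bigl(|\widehat\vartheta-\vartheta|\ge T^{-\gamma}/2\bigr)\ge\frac12,
\]
where the infimum is over all estimators based on the full record. If $\varphi_{21}$ is replaced by the smooth kernel $g$, the same holds for every $\gamma>0$.
\end{theorem}
Thus no use of higher moments or of the likelihood improves the exponent. The polynomial rate for $\Phi_{32}$ is due entirely to the discontinuity of a different kernel.

\subsection{Scope of the results}
The size of the discontinuity must not depend on the latent state. If a type-$j$ event multiplied $\lambda^i$ instead, the additional events would be as confounded as the others. The estimators require the lag to be known and timestamps to be accurate well below the scale $h$. Self-excitation at lag zero does not provide a design, in agreement with the equivalence proved by \citet{Pet}. Identification of individual kernels is nonparametric, but their rate is proved only for finite-dimensional families. The lower bound determines the exponent, not logarithmic factors, and it is proved for the chain above rather than at every network. We report no finite-sample evidence.

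\section{Conclusion}
A common signal can imitate the spectrum of an interacting system, including its apparent direction. It cannot imitate a discontinuity in the ordering of nearly coincident events, and that discontinuity carries information about all later times. The events it adds behave as interventions, even when the dynamics are nonlinear and the signal reacts to the events. In a linear Hawkes model their descendants form an unconfounded cluster, from which all downstream kernels can be recovered. The cost is that only close pairs are informative, and the lower bound shows that this cost cannot be avoided in general.

\appendix
\section{Proof of the normal limit}\label{app:clt}
\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Use the notation of the proof of Theorem~\ref{thm:main}. Steps~3 and~4 give
\[
\sqrt{Th}\,\cE(F)=(Th)^{-1/2}\sum_nD_n+o_p(1).
\]
Put $d_{nk}=\E[D_n\mid\cF_k]-\E[D_n\mid\cF_{k-1}]$, which vanishes unless $n-1\le k\le n+L$. The variables $\zeta_k=\sum_nd_{nk}$ are martingale differences with $\sum_k\zeta_k=\sum_nD_n$. By \eqref{eq:Umoments}, $\E d_{nk}^4\le Ch$. Hence $\sum_k\E\zeta_k^4\le CTh$, and $(Th)^{-1/2}\max_k|\zeta_k|\to0$ in $L^4$. By the martingale central limit theorem \citep[Theorem~3.2]{HH}, it remains to show that $(Th)^{-1}\sum_k\zeta_k^2\to V$ in probability.

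Let $\sum'$ denote summation over $|n-n'|\le L+1$. The difference $\sum'D_nD_{n'}-\sum_k\zeta_k^2$ consists of products $d_{nk}d_{n'k'}$ with $k\ne k'$. Grouped by $\max(k,k')$, these form martingale differences with second moments $O(h)$. The difference is therefore $O_p(\sqrt{Th})$.

The formula in Step~3 gives $\|\E[U_n\mid\cF_{n-2}]\|_{L^2}\le Ch$. With \eqref{eq:Umoments}, this shows that replacing $D_n$ by $U_n$ in $\sum'$ costs $O_p(Th^{3/2})$. In $\sum'U_nU_{n'}$, the products of a pair with itself sum to $Th\widehat V(F)$. Two distinct pairs involve three or four events subject to two independent constraints of width $2h$. By Lemma~\ref{lem:mecke}, their total contribution is $O_p(Th^2)$. This proves the normal limit.

For the last assertion, $(\nu,\pi)$ is ergodic under the unit shift because $\pi$ is mixing. The ergodic theorem applies directly to $\widehat P_k$ and $Q_j$. The proof of Theorem~\ref{thm:main} without the signs shows that $\widehat V(F)$ differs by $o_p(1)$ from
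\[
\frac1T\sum_{n=1}^T\int_{n-1}^n\E\bigl[\{2w_0(N_0)+a\lambda^j_t(N)+b\lambda^i_t(N)\}F_t(N_0)^2\bigm|\cF_{n-2}\bigr]\dd t.
\]
This is an ergodic average that does not involve $h$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
We use two priors on the baseline \citep[Section~2.7.4]{Tsy}, matched to high order in the spirit of \citet{LNS}. We first switch off the effect of the events near the discontinuities. What remains is smooth and can be imitated by a signal.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\varepsilon=T^{-\gamma}$. Choose an integer $K>1/\gamma$, and $0<\beta<1/3$ so small that $\gamma\{2+(1-2\beta)/s-\beta\}>1$. Set
\[
\Omega=\varepsilon^{-(1-2\beta)/s},\qquad\ell=\varepsilon^{-\beta}/\Omega.
\]
Then $\ell\to0$ and $T(\varepsilon^2\ell+\varepsilon^K)\to0$. We compare $\vartheta=0$ with $\vartheta=\varepsilon$.

Divide time into blocks of length three. Within a block, identified with $[0,3]$, the baseline $\nu^k$ will take values in $[1/2,3/2]$ on $[0,k]$ and vanish elsewhere. Every cluster then stays in its block, so independent baselines produce independent blocks. Steps~1--4 concern one block.

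\emph{Step 1: removing the informative events.} Let $c$ be smooth, with $0\le c\le1$, support in $[0,1]$, $c=1$ on $[\ell,1-\ell]$, and $\|c^{(n)}\|_\infty\le C_n\ell^{-n}$. Modify the model with $\vartheta=\varepsilon$ as follows. A type-2 child born at lag $u$ after its parent has offspring kernel $\varepsilon c(u)g$. Type-2 immigrants are unchanged.

Condition on the events of types 1 and 2 and their genealogy. In both models type 3 is then Poisson with intensity at least $1/2$. The two intensities differ by at most $C\varepsilon S$, where $S$ counts the children with $c(u)\ne1$, and $\E S^2\le C\ell$. The squared Hellinger distance between Poisson laws with intensities $f,f'$ is at most $\int(\sqrt f-\sqrt{f'})^2$. By convexity, the modification costs at most $C\varepsilon^2\ell$ in squared Hellinger distance, also after mixing over $\nu$.

\emph{Step 2: an expansion.} Finite signed measures on the finite configurations of a block form a commutative Banach algebra, with superposition as product and the total variation norm. Let $\mathsf z_k(t)$ be the unit mass on the one-event configuration $(k,t)$, and put
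\[
\langle f\rangle=\sum_k\int_0^kf^k(t)\{\mathsf z_k(t)-1\}\dd t.
\]
Then $\mathsf P_\nu=\exp\langle\nu\rangle$ is the Poisson law with intensity $\nu$. Let $\mathcal B$ be the Markov operator that gives each type-1 event its type-2 children. It is a contractive algebra homomorphism that fixes $\mathsf z_2$ and $\mathsf z_3$, and
\[
\mathcal B\mathsf z_1(t)=\mathsf z_1(t)\exp\int_0^1\{\mathsf z_2(t+u)-1\}\dd u.
\]
The law for $\vartheta=0$ is $\mathcal B\mathsf P_\nu$. Define
\[
\mathsf g(r)=\int_0^3g(v-r)\{\mathsf z_3(v)-1\}\dd v,\qquad
\Xi(t)=\int_0^2\mathsf z_2(r)\{e^{\varepsilon c(r-t)\mathsf g(r)}-1\}\dd r.
\]
In the modified model, the cluster of a type-1 immigrant at $t$ has law $\mathcal B(\mathsf z_1(t)e^{\Xi(t)})$, and that of a type-2 immigrant at $r$ has law $\mathsf z_2(r)e^{\varepsilon\mathsf g(r)}$. The modified law is therefore $\mathcal B\mathsf A_\nu$, where
\[
\mathsf A_\nu=\mathsf P_\nu\exp\Bigl\{\int_0^1\nu^1_t\,\mathsf z_1(t)(e^{\Xi(t)}-1)\dd t+\int_0^2\nu^2_r\,\mathsf z_2(r)(e^{\varepsilon\mathsf g(r)}-1)\dd r\Bigr\}.
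\]
Holding $c$ fixed and expanding in $\varepsilon$ gives, uniformly in $c$ and $\nu$,
\[
\mathsf A_\nu=\mathsf P_\nu\Bigl(1+\sum_{m=1}^{K-1}\varepsilon^m\mathsf p_m\Bigr)+O(\varepsilon^K).
\]
Each $\mathsf p_m$ is a fixed finite linear combination of integrals indexed by forests. A forest has $m$ type-3 vertices and every other vertex is an ancestor of one of them, so it has at most $3m$ vertices. Each vertex carries $\nu^1\mathsf z_1$, $\nu^2\mathsf z_2$, $\mathsf z_2$ or $\mathsf z_3-1$. Each edge carries $g$ or a positive power of $c$, evaluated at the difference of the two times.

\emph{Step 3: imitation by a signed mixture.} For every $n$, the Fourier transform of each edge function at frequency $\varpi$ is bounded by
\[
C_n\min\{1,\ |\varpi|^{-1},\ \ell^{1-n}|\varpi|^{-n}\}.
\]
Its integral is $O(\log(1/\ell))$. Since $\ell\Omega=\varepsilon^{-\beta}$, its integral over $|\varpi|>\Omega$ is $O(\varepsilon^K)$. Replace each edge function by its Fourier integral over $|\varpi|\le\Omega$. For fixed frequencies, the time integrals then factor over the vertices. Take real parts and use $\int f\mathsf z_k=\langle f\rangle+\int f$. Up to $O(\varepsilon^K)$, this writes $\mathsf p_m$ as a signed mixture, of total variation $O(\log^{3m}(1/\ell))$, of products of at most $3m$ factors $\langle f\rangle$. Each $f$ is a sine or cosine of frequency $O(\Omega)$ on one stream, possibly multiplied by $\nu$.

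Put $\delta=\varepsilon^{\beta/4}$ and fix an integer $n>4K/\beta$. Choose numbers $b_0,\dots,b_n$ with $\sum_lb_ll^q=\1\{q=1\}$ for $0\le q\le n$. Then
\[
\langle f\rangle=\delta^{-1}\sum_{l=0}^nb_l\exp\langle l\delta f\rangle+O(\delta^n).
\]
Substitute this for every factor, and use $\mathsf P_\nu\exp\langle f\rangle=\mathsf P_{\nu+f}$. We obtain nonnegative measures $\sigma^\pm_\nu$ on baselines, measurable in $\nu$, with
\begin{equation}\label{eq:signed}
\mathsf A_\nu=\mathsf P_\nu+\int\mathsf P_{\nu'}\,(\sigma^+_\nu-\sigma^-_\nu)(\mathrm d\nu')+O(\varepsilon^K).
\end{equation}
For small $\varepsilon$, their masses are at most
\[
C\sum_{m=1}^{K-1}\varepsilon^m\{\delta^{-1}\log(1/\ell)\}^{3m}\le\varepsilon^{1-\beta}.
\]
They are carried by baselines satisfying, on the three support intervals,
\begin{equation}\label{eq:step}
\|\nu'-\nu\|_\infty\le C\delta,\qquad
\operatorname{Lip}(\nu')\le(1+C\delta)\operatorname{Lip}(\nu)+C\delta\Omega.
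\end{equation}

\emph{Step 4: making the mixtures positive.} Let $\mu_0$ be the unit mass at the baseline equal to one on the support intervals. Define
\[
\mu_{r+1}=\int\sigma^-_\nu\,\mu_r(\mathrm d\nu),\qquad
\Pi_1=\sum_{r=0}^{2K-1}\mu_r,\qquad
\Pi_0=\mu_0+\int\sigma^+_\nu\,\Pi_1(\mathrm d\nu).
\]
Only $2K$ steps are taken. By \eqref{eq:step}, for small $\varepsilon$ all baselines involved have values in $[1/2,3/2]$ and Lipschitz constant at most $\Omega$ on the support intervals. Integrate \eqref{eq:signed} against $\Pi_1$. The negative terms telescope, leaving only $\mu_{2K}$, whose mass is at most $\varepsilon^K$. Thus
\[
\int\mathsf A_\nu\,\Pi_1(\mathrm d\nu)=\int\mathsf P_\nu\,\Pi_0(\mathrm d\nu)+O(\varepsilon^K).
\]
Since $\mathsf A_\nu$ and $\mathsf P_\nu$ have total mass one, the masses of $\Pi_0$ and $\Pi_1$ agree up to $O(\varepsilon^K)$. We may therefore normalize both to probability measures. Apply $\mathcal B$ and then Step~1. The block law with $\vartheta=0$ and prior $\Pi_0$, and the block law with $\vartheta=\varepsilon$ and prior $\Pi_1$, are at squared Hellinger distance $O(\varepsilon^2\ell+\varepsilon^K)$.

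\emph{Step 5: the full record.} Draw the baselines of the $O(T)$ blocks independently. Squared Hellinger distance is subadditive over products, so the total variation distance between the two laws of the record tends to zero.

Under either prior, a block differs from the unit baseline with probability $O(\varepsilon^{1-\beta})$. By Markov's inequality, with probability tending to one at most $T\varepsilon^{1-2\beta}$ blocks do so. On this event,
\[
\frac1T\int_0^T|\nu_{t+u}-\nu_t|\dd t\le C|u|+C\varepsilon^{1-2\beta}\min(1,\Omega|u|)\le C'|u|^s
\]
with absolute constants, because $\varepsilon^{1-2\beta}\Omega^s=1$. The other conditions defining $\mathcal N_s(T)$ hold by construction. Both priors therefore give $\mathcal N_s(T)$ probability tending to one. For any estimator, the probabilities of an error of at least $\varepsilon/2$ under the two laws sum to at least $1-o(1)$. This proves the first assertion.

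If $\varphi_{21}=g$, omit Step~1, define $\mathcal B$ with the kernel $g$, and take
\[
\Xi(t)=\int_0^2g(r-t)\,\mathsf z_2(r)\{e^{\varepsilon\mathsf g(r)}-1\}\dd r.
\]
All edge functions now equal $g$. Steps~2--5 apply with any fixed $\beta<1/3$ and give distance $O(\varepsilon^K)$ per block. The only remaining requirement is $K\gamma>1$, which can be met for every $\gamma>0$.
\end{proof}

\end{document}
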